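# A Tunneling Temperature for Simulated Annealing via Data Augmentation in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The simulated annealing algorithm of Andrieu and Doucet for hidden Markov models proposes its moves by data augmentation, so it can jump anywhere in the parameter space. We ask whether these jumps let it leave a local mode faster than the Arrhenius law of local annealing allows. For models with log-concave complete-data posteriors, we determine the relaxation time at each temperature $T\le1$, for every data set, up to polynomial factors.

Let $\Delta$ be the depth of the deepest local mode of the log-posterior. The relaxation time is $e^{\Delta}$ for the uncooled Gibbs sampler. In regular models it is $e^{\Delta/T}$ down to a critical temperature $T_c<1$, below which the chain tunnels and the exponent is strictly smaller. Short jumps across a saddle point become profitable exactly at $T=(\rho-1)/(\rho+1)$, where $\rho$ is the unstable eigenvalue of the EM algorithm at the saddle. Tunneling never repays the cost of cooling: no schedule leaves the deepest mode faster than the uncooled sampler by more than a polynomial factor.

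**Index Terms**—Arrhenius law, data augmentation, EM algorithm, hidden Markov models, metastability, simulated annealing.

## I. INTRODUCTION

The posterior density of the parameters of a hidden Markov model (HMM) often has several local maxima, and the EM algorithm may stop at any of them. Andrieu and Doucet [1] proposed a simulated annealing algorithm for finding the maximum a posteriori (MAP) estimate. Its candidate is one sweep of the standard Gibbs sampler [2], [3], and the temperature enters only through the acceptance test. Because there are finitely many hidden paths, the proposal has a uniform minorization, from which they deduce convergence. This argument treats the method as a global search, and the valleys between the modes play no part in it.

For annealing with local moves, the valleys decide the running time. A mode of depth $\Delta$ holds the chain for a time of about $e^{\Delta/T}$. This Arrhenius law underlies the results of Hajek [4], Holley and Stroock [5], and Holley, Kusuoka and Stroock [6]. It is natural to ask which description fits the algorithm of [1] when the number $N$ of observations is large. Must it descend into a valley to cross it, or can it jump over?

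The available theory does not settle this. Convergence theorems for global proposals, such as [1] and [7], concern a fixed objective function. Large-sample analyses of data augmentation [8], [9] start the chain near the dominant mode. The closest work is that of Woodard and Rosenthal [10], who show that multimodality makes a uniformly ergodic Gibbs sampler for motif discovery exponentially slow, and of Tosh and Dasgupta [11], who give mixing-time lower bounds for Gaussian mixtures. These are one-sided bounds at temperature one.

In this paper we identify the exponent at every temperature $T\le1$ and find that both behaviors occur. Above a critical temperature the algorithm obeys the Arrhenius law, with the same constant as a local method. Below it, the algorithm crosses valleys in a single move. We borrow the word "tunneling" from the crossover between thermal and quantum decay studied by Affleck [12] and Chudnovsky [13], although the mechanism here is different.

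Sections II and III describe the model and the algorithm. Section IV states the results. Section V applies them to the models of [1] and solves a binary model exactly. All proofs are in the Appendix.

## II. MODEL AND PROBLEM FORMULATION

### A. Bayesian Model

The observations $y=(y_1,\dots,y_N)$ are fixed, and need not come from the model. Let $r\in\{1,\dots,s\}^N$ be the hidden path and $\theta\in\Theta\subset\mathbb R^d$ the parameter. Densities are taken with respect to a probability measure $m$ on $\Theta$, usually normalized Lebesgue measure. Write $w_r=p(r\mid y)$ and $p_r(\theta)=p(\theta\mid y,r)$. The posterior density and the smoothing distribution are

$$p(\theta)=\sum_r w_rp_r(\theta),\qquad P_\theta(r)=\frac{w_rp_r(\theta)}{p(\theta)}. \tag{1}$$

Expectation under $P_\theta$ is denoted by $E_\theta$. Put $U=-\ln p$, and let $\theta^*$ be a MAP estimate.

### B. Depth of the Local Modes

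Let $h(x,x')$ be the infimum, over continuous paths from $x$ to $x'$, of the maximum of $U$ along the path. The *depth* of the posterior is

$$\Delta=\sup_x\,[h(x,\theta^*)-U(x)]=\sup_{x,x'}\,[h(x,x')-\max\{U(x),U(x')\}]. \tag{2}$$

It depends only on the marginal posterior, and it is zero when that posterior is unimodal.

## III. SIMULATED ANNEALING VIA DATA AUGMENTATION

Throughout, $\beta=1/T\ge1$, as in the experiments of [1]. From the current point $a$, the algorithm draws $r\sim P_a$ and then $b\sim p_r$. It moves to $b$ with probability

$$\min\{1,(p(b)/p(a))^{\beta-1}\}. \tag{3}$$

Call this kernel $K_\beta$. Then $K_1$ is the Gibbs sampler. Define

$$q(a,b)=\sum_rw_rp_r(a)p_r(b),\qquad H_\beta(a,b)=-\ln q(a,b)+(\beta-1)\max\{U(a),U(b)\}. \tag{4}$$

The proposal density is $q(a,b)/p(a)$, and an accepted move has density $e^{\beta U(a)-H_\beta(a,b)}$. Thus $K_\beta$ is reversible with respect to $p^\beta m$. It is positive semidefinite, because $e^{-H_\beta}$ is a product of two positive semidefinite kernels. Its *relaxation time*, the inverse of its spectral gap, is

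$$t_{\rm rel}(\beta)=\sup_f\frac{\min_{c}\int(f-c)^2p^\beta\,dm}{\frac12\iint(f(a)-f(b))^2e^{-H_\beta(a,b)}\,m(da)\,m(db)}\ \ge1. \tag{5}$$

A *cooling schedule* is a deterministic sequence $1\le\beta_1\le\beta_2\le\cdots$. Iteration $n$ uses $K_{\beta_n}$.

## IV. STUDY OF THE ALGORITHM

### A. Notation and Assumptions

**Assumption 1:** For some $Q\ge2$, the set $\Theta$ is a convex body of diameter at most $Q$. The density of $m$ with respect to normalized Lebesgue measure lies in $[1/Q,Q]$. Every $\ln p_r$ is concave and $Q$-Lipschitz.

This assumption holds throughout the section. In applications $d$ is fixed and $Q$ is polynomial in $N$. Shrinking $\Theta$ toward a point $x$ shows that balls in $\Theta$ satisfy

$$m(B(x,\delta))\ge Q^{-1}(\delta/Q)^d,\qquad 0<\delta\le Q. \tag{6}$$

Taking $\delta=1/Q$ gives $p_r\le M:=eQ^{2d+1}$.

Theorems 2 and 3 need the usual scaling in $N$. Let $I_r(\theta)=-\nabla^2\ln p_r(\theta)$ be the complete-data information, and let $I(\theta)=E_\theta I_r(\theta)$.

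**Assumption 2:** The set $\Theta$, the measure $m$ and the constants $c,C>0$ do not depend on $N$, and the following hold on $\Theta$.

a) The derivatives of orders one to three of $U$ and of every $\ln p_r$ are continuous and bounded by $CN$.

b) $\ln E_\theta\exp\{t\,u^{\mathsf T}(I_r(\theta)-I(\theta))u\}\le CNt^2$ for all unit vectors $u$ and real $t$.

c) The eigenvalues of $I(\theta)$ are at least $cN$.

Under Assumption 2 we take $Q=O(N)$, and all further constants depend only on $\Theta,m,c,C$.

### B. Study of the Transition Kernels

The basic observation is that a jump pays for every point it passes over.

**Lemma 1:** Let $z\in[a',b']\subset[a,b]$ be nested segments. Suppose that each $\ln p_r$ is $\kappa_r$-strongly concave on $[a',b']$, with $\kappa_r\ge0$. Then

$$q(a,b)\le M\,p(z)\,E_z\exp\{-\kappa_r|z-a'|\,|z-b'|\}. \tag{7}$$

We say that the pair $(a,b)$ *does not tunnel at $\beta$* if

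$$H_\beta(a,b)\ge\beta\max_{z\in[a,b]}U(z)-\ln M. \tag{8}$$

By Lemma 1 with $\kappa_r=0$, no pair tunnels at $\beta=1$.

A *route* from $x$ to $x'$ is a sequence $x=x_0,\dots,x_k=x'$ with $k\ge1$. Set

$$G_\beta(x,x')=\inf_{\rm routes}\max_jH_\beta(x_{j-1},x_j),\qquad D(\beta)=\sup_x\,[G_\beta(x,\theta^*)-\beta U(x)]. \tag{9}$$

The next lemma shows that the algorithm can imitate any continuous path, even where its short moves are exponentially unlikely.

**Lemma 2:** $G_\beta(x,x')\le\beta\,(h(x,x')+\ln M)$.

**Theorem 1:** There is a constant $C_d$, depending only on $d$, such that for all $\beta\ge1$

$$|\ln t_{\rm rel}(\beta)-D(\beta)|\le C_d\,\beta\ln Q. \tag{10}$$

The function $D(\beta)$ is nondecreasing, and $(D(\beta)+\ln M)/\beta$ is nonincreasing. If no pair tunnels at $\beta$, then $|D(\beta)-\beta\Delta|\le\beta\ln M$. In particular, the Gibbs sampler satisfies

$$\ln t_{\rm rel}(1)=\Delta+O(\ln Q).$$

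The passage from $D$ to the spectral gap follows the path method of [5]. Lemmas 1 and 2 are what tie $D$ to the marginal posterior.

### C. The Tunneling Temperature

**Theorem 2:** Under Assumption 2 there is $T_0<1$, independent of $N$, such that no pair tunnels when $T_0\le T\le1$. For these temperatures,

$$\ln t_{\rm rel}(1/T)=\Delta/T+O(\ln N).$$

A *pass* is a nondegenerate critical point $\sigma$ of $U$, at distance at least $c$ from $\partial\Theta$, which lies on the boundary of two distinct components $W_1,W_2$ of $\{U<U(\sigma)\}$.

Let $\Sigma(\theta)$ be the covariance of $\nabla\ln p_r(\theta)$ under $P_\theta$. Differentiating (1) gives Louis's identity $\nabla^2U=I-\Sigma$ [14]. The Jacobian of the EM map at $\sigma$ is $I(\sigma)^{-1}\Sigma(\sigma)$ [15]. Its largest eigenvalue $\rho$ exceeds one, since $\nabla^2U(\sigma)$ has a negative direction. Put

$$T_*=\frac{\rho-1}{\rho+1}. \tag{11}$$

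For $0<\eta\le\Delta/2$, call the pass *$\eta$-dominant* if

- $\theta^*\in W_2$, and $h(x,\theta^*)-U(x)\le\Delta-\eta$ for all $x\notin W_1$;
- $W_i\cap\{U<\ell\}$ is connected for $i=1,2$ and $U(\sigma)-\eta\le\ell\le U(\sigma)$.

This says that $\sigma$ is the bottleneck, with margin $\eta$. If $p$ has exactly two local maxima, a pass between them is $(\Delta/2)$-dominant, because every component of a sublevel set of $U$ contains a local maximum of $p$.

**Theorem 3:** Under Assumption 2 there are $c_1,C_1>0$ such that the following hold for every pass $\sigma$.

i) If $T>T_*$, no pair of points within distance $c_1(T-T_*)$ of $\sigma$ tunnels.

ii) If $T<T_*$ and $\sigma$ is $\eta$-dominant, then

$$T\ln t_{\rm rel}(1/T)\le\Delta-\min\{\eta,\ c_1N(T_*-T)^3\}+C_1\sqrt N. \tag{12}$$

**Corollary 1:** Consider data sets satisfying Assumption 2, with $N\to\infty$ and $\Delta/N\to\delta>0$. Along a subsequence, $N^{-1}\ln t_{\rm rel}(1/T)$ converges to a limit $g(T)$ for every $T\in(0,1]$. For any such limit there is $T_c\in(0,1)$ with

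$$g(T)=\delta/T\quad(T_c\le T\le1),\qquad \delta/T_c\le g(T)<\delta/T\quad(0<T<T_c).$$

If there are $\eta$-dominant passes with $\liminf\eta/N>0$ and eigenvalues converging to $\rho$, then

$$T_c\ge\frac{\rho-1}{\rho+1}.$$

Section V-B shows that equality can hold. It also shows that the inequality can be strict, when long jumps become profitable before short ones.

### D. Cooling Schedules

The spectral gap does not control an inhomogeneous chain, so schedules need a separate argument. Fix $x$ and $\ell>U(x)+1$. Let $W$ be the component of $\{U<\ell\}$ containing $x$, and set

$$\Gamma_\gamma=\inf_{a\in W,\ b\notin W}H_\gamma(a,b)-\gamma U(x).$$

We say that the algorithm *starts near $x$* if its initial law is $m$ conditioned on $B(x,1/Q)$. Let $\tau$ be its exit time from $W$.

**Theorem 4:** Take any cooling schedule and any $\gamma\ge1$. Let $k$ be the number of $j\le n$ with $\beta_j<\gamma$. If the algorithm starts near $x$, then

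$$\Pr(\tau\le n)\le M\left[k\,e^{-\Gamma_1}+(n\,e^{-\Gamma_\gamma})^{1/\gamma}\right]. \tag{13}$$

In particular, if no pair tunnels at $\gamma$, then

$$\Pr(\tau\le n)\le M^2e^{-(\ell-U(x))}\,(k+n^{1/\gamma}). \tag{14}$$

**Corollary 2:** Let $\tau^*$ be the hitting time of $\{U\le U(\theta^*)+1\}$. The uncooled sampler has $E\tau^*\le Q^{O(1)}e^\Delta$ from every initial point.

Conversely, suppose that $\Delta>1$, that $x$ attains the first supremum in (2), and that $U(x)>U(\theta^*)+1$. Start near $x$. Then, for every cooling schedule, $\tau^*\ge e^\Delta/(2M^2)$ with probability at least $1/2$.

Suppose in addition that Assumption 2 holds, that $\liminf\Delta/N>0$, and that the temperature falls to $T_0$ within $e^{o(N)}$ iterations. Then $\tau^*\ge e^{\Delta/T_0}N^{-O(1)}$ with probability tending to one.

In this last situation, the geometric schedule used in [1] is exponentially slower than not cooling at all.

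## V. APPLICATIONS

### A. Switching Autoregressions and Markov-Modulated Poisson Processes

Take Dirichlet parameters and Gamma shape parameters at least one, as in the experiments of [1].

For switching autoregressions of order two, without an ordering constraint, use the coordinates $(a_i/\sigma_i,1/\sigma_i)$. Here $a_i$ is the coefficient vector and $\sigma_i^2$ the noise variance. In these coordinates $\ln p_r$ is concave and the stability triangle becomes a convex cone. Let $m$ be the image of normalized Lebesgue measure. Assumption 1 then holds with $Q$ polynomial in $N+\sum y_k^2$, provided the transition probabilities and variances are confined between fixed powers of $N$.

For the Poisson model, with intensities $\lambda_1\le\dots\le\lambda_s$, each $\ln p_r$ is concave in the original coordinates. Assumption 1 holds after a similar truncation. For the Gibbs sampler the truncation can be removed.

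**Proposition 1:** For the Poisson model on its full, unbounded parameter space, and for all data,

$$\ln t_{\rm rel}(1)=\Delta+O\Big(\ln\big(1+N+\textstyle\sum_ky_k\big)\Big).$$

The implied constant depends only on $s$ and the prior.

**Proposition 2:** Let $\Theta$ be fixed, with all transition probabilities at least $\varepsilon>0$. Suppose that, up to a constant in $\theta$,

$$\ln p_r(\theta)=\sum_k\phi_k(\theta,r_{k-1},r_k),$$

where the first three derivatives of $\phi_k$ are continuous and bounded by $B_k\ge1$, and $\sum B_k^3=O(N)$. Then Assumptions 2a) and 2b) hold.

All of Assumption 2 holds for the Poisson model on such a set if the initial law is known and positive, the intensities lie in a compact subset of $(0,\infty)$, $\sum y_k^3=O(N)$, and $\liminf N^{-1}\sum y_k>0$.

Depths of order $N$ do occur in this setting. Take $s=2$, intensities in $[B/2,4B]$, and counts $B,2B,3B$ in equal proportions. If the initial probabilities are also at least $\varepsilon$, the likelihood lies between $\varepsilon^N$ and $1$ times $\prod_k\max_i\Pr(y_k\mid\lambda_i)$. Hence, up to a constant,

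$$U/N=\tfrac B3F(\lambda/B)+O(\ln(1/\varepsilon)),\qquad F(\mu)=\sum_{j=1}^3\min_i(\mu_i-j\ln\mu_i).$$

The function $F$ has strict local minima of different values at $(1,5/2)$ and $(3/2,3)$. So $\Delta$ is of order $N$ for large fixed $B$.

### B. A Binary Markov Signal in Gaussian Noise

Let $r_k=\pm1$ be a stationary Markov chain with known flip probability $\nu\in(0,1)$. Let $y_k$ be $\theta r_k$ plus standard Gaussian noise, with $\theta$ uniform on $[-B,B]$. Assume $\sum|y_k|^3=O(N)$. Then $I_r=N$, so Assumption 2 holds by Proposition 2. Moreover,

$$U(t)=U(0)+\tfrac12Nt^2-\Lambda(t),\qquad\Lambda(t)=\ln E_0\exp\Big(t\sum_kr_ky_k\Big).$$

The EM eigenvalue at $0$ is $\rho=\Lambda''(0)/N$.

**Proposition 3:** Suppose that $U$ decreases on $[0,\theta^*]$ and increases on $[\theta^*,B]$, with $\theta^*>0$. Then for every $\beta\ge1$,

$$\ln t_{\rm rel}(\beta)=\beta\Delta-\max_{0\le t\le B}\Big[(\beta-1)\Lambda(t)-\tfrac12(\beta+1)Nt^2\Big]+O(\beta\ln N). \tag{15}$$

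Suppose that $\Lambda/N\to\Lambda_\infty$ and that $\Delta/N$ has a positive limit. Then (15) gives

$$T_c=\frac{\bar\rho-1}{\bar\rho+1},\qquad\bar\rho=\sup_{0<t\le B}\frac{2\Lambda_\infty(t)}{t^2}.$$

*1) Independent signs.* For $\nu=1/2$ we have $\Lambda(t)=\sum_k\ln\cosh(ty_k)$, and $\Lambda'$ is concave on $[0,\infty)$. Proposition 3 therefore applies whenever $\rho>1$, and $T_c=T_*$ in the limit. For data drawn from the model at $\theta_0\in(0,B)$, almost surely

$$T_c=\frac{\theta_0^2}{2+\theta_0^2}.$$

*2) Dependent signs.* Take $y_k=y\in(0,B)$ for all $k$. Put $\omega=(1-\nu)/\nu$ and assume $\omega y^2>1$. Diagonalizing the $2\times2$ transfer matrix shows that $\Lambda/N$ converges together with its derivatives, and that

$$\Lambda_\infty'(t)=\frac{y\,\omega\sinh(ty)}{\sqrt{1+\omega^2\sinh^2(ty)}}.$$

Thus $\rho\to\omega y^2$. For $t>0$, the sign of $\Lambda_\infty'''(t)$ is that of $1-3\omega^2-2\omega^2\sinh^2(ty)$. So $\Lambda_\infty'$ is concave if $3\omega^2\ge1$, and otherwise it is first convex and then concave. In both cases Proposition 3 applies for large $N$. It gives $T_c=T_*$ when $3\omega^2\ge1$, and $T_c>T_*$ when $3\omega^2<1$.

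*3) A superpolynomial loss from cooling.* Take $\nu=1/2$ and $y_k^2=1+\epsilon$, with $\epsilon=5\sqrt{(\ln N)/N}$. Let the prior be uniform on $[-\sqrt\epsilon,1]$. Expanding $\ln\cosh$ gives

$$\Delta=U(0)-U(-\sqrt\epsilon)\sim\tfrac5{12}N\epsilon^2,\qquad U(0)-U(\theta^*)\sim\tfrac34N\epsilon^2.$$

Hence $-\sqrt\epsilon$ is a suboptimal mode of depth $O(\ln N)$. By Corollary 2, the Gibbs sampler has $E\tau^*=N^{O(1)}$.

On the other hand, $U''\ge-\epsilon N$. Lemma 1 with $\kappa_r=N$ then shows that no pair tunnels at $\gamma=1+2/\epsilon$. A geometric schedule with fixed ratio has $k=O(\ln N)$. Also $M=O(N^3)$, and $e^\Delta\ge N^{10}$ for large $N$. Apply (14) with $\ell=U(0)$ and $n=\lfloor N^\gamma\rfloor$. Started near $-\sqrt\epsilon$, the annealer satisfies

$$\tau^*\ge\exp\big(\tfrac25\sqrt{N\ln N}\big)$$

with probability tending to one.

## VI. CONCLUSION

Near temperature one, the global support of the data augmentation proposal does not lower the barriers of the posterior. At low temperature it does, and the instability of EM at a saddle fixes the temperature at which short jumps start to help. Even so, among cooling schedules with $T\le1$, the uncooled sampler leaves the deepest mode fastest, up to a polynomial factor. The estimates are for fixed dimension, and the degree of that polynomial grows with $d$.

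## APPENDIX: PROOFS

**Proof of Lemma 1:** Fix $r$ and put $\varphi=-\ln p_r$. The quantity

$$\Phi(a,b)=\varphi(a)+\varphi(b)-\min_{[a,b]}\varphi$$

satisfies $\Phi(a,b)\ge\Phi(a',b')$. Indeed, order the points as $a,a',b',b$. If a minimizer of $\varphi$ on $[a,b]$ lies in $[a',b']$, then $\varphi(a)\ge\varphi(a')$ and $\varphi(b)\ge\varphi(b')$. If it lies in $[a,a']$, then $\Phi(a',b')=\varphi(b')\le\varphi(b)\le\Phi(a,b)$. The remaining case is symmetric.

Let $o$ minimize $\varphi$ on $[a',b']$. The function $\psi=\varphi-\kappa_r|\cdot-o|^2/2$ is convex on this segment and is also minimized at $o$. Hence $\psi(a')+\psi(b')\ge\psi(z)+\psi(o)$. Moreover,

$$|a'-o|^2+|b'-o|^2-|z-o|^2=|a'+b'-z-o|^2+2|z-a'||z-b'|.$$

It follows that $\Phi(a',b')\ge\varphi(z)+\kappa_r|z-a'||z-b'|$. Since $\varphi\ge-\ln M$,

$$p_r(a)p_r(b)\le Mp_r(z)e^{-\kappa_r|z-a'||z-b'|}.$$

Multiply by $w_r$ and sum. ∎

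**Proof of Lemma 2:** Along a continuous path from $x$ to $x'$, choose points $x_j$ with $|x_j-x_{j+1}|\le1/Q$. The proposal from $x_j$ is a density with respect to the probability measure $m$. So some $z_j$ satisfies $q(x_j,z_j)\ge p(x_j)$.

The Lipschitz bound gives $q(x_{j+1},z_j)\ge p(x_j)/e$. The inequality $q(x_j,z_j)\le Mp(z_j)$ gives $U(z_j)\le U(x_j)+\ln M$. Therefore $H_\beta(x_j,z_j)$ and $H_\beta(z_j,x_{j+1})$ are both at most $\beta(U(x_j)+\ln M)$. Use the route $x_0,z_0,x_1,z_1,\dots$, and take the infimum over paths. ∎

**Proof of Theorem 1:**

*Comparison with $\Delta$.* Lemma 2 gives $D(\beta)\le\beta(\Delta+\ln M)$. If no pair tunnels, joining the points of a route by segments gives $G_\beta\ge\beta h-\ln M$. Hence $D(\beta)\ge\beta\Delta-\ln M$.

*Monotonicity.* With $u=\max\{U(a),U(b)\}$,

$$(H_\beta+\ln M)/\beta=u+(\ln M-\ln q-u)/\beta.$$

The last bracket is nonnegative by Lemma 1. Thus $(D(\beta)+\ln M)/\beta$ is nonincreasing.

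Now let $\beta<\beta'$ and $\epsilon>0$. From any $x$, choose a route to $\theta^*$ with $H_{\beta'}\le\beta'U(x)+D(\beta')+\epsilon$. Follow it until it ends or first reaches a point $x'$ with $U(x')<U(x)-\epsilon$. Each step taken has $u\ge U(x)-\epsilon$, and so

$$H_\beta\le\beta U(x)+D(\beta')+(1+\beta'-\beta)\epsilon.$$

Restart from $x'$ if necessary. Since $U$ is bounded, there are finitely many restarts. Letting $\epsilon\to0$ gives $D(\beta)\le D(\beta')$.

*Upper bound in (10).* Write $D=D(\beta)$. Partition $\Theta$ into the Voronoi cells of a maximal $1/(2Q)$-separated set. Each cell has diameter at most $1/Q$. By (6), it has measure at least $v=Q^{-1}(4Q^2)^{-d}$, so there are at most $1/v$ cells. On a product of two cells, $H_\beta$ varies by at most $2\beta$.

Fix a cell $A_0$ and a point $x\in A_0$. Take a nearly optimal route from $x$ to $\theta^*$ and erase loops from its sequence of cells. This gives cells $A_0,\dots,A_k\ni\theta^*$, with $1\le k\le1/v$, such that

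$$H_\beta\le\beta U(x)+D+1+2\beta\quad\text{on each }A_{j-1}\times A_j.$$

(If $\theta^*\in A_0$, use the first step and its reversal.)

Let $X_j$ be independent, with laws $m(\cdot\mid A_j)$. The number $\bar f=Ef(X_k)$ does not depend on $A_0$. Let $\mathcal E(f)$ be the denominator in (5). Then

$$E(f(X_0)-\bar f)^2\le k\sum_jE(f(X_{j-1})-f(X_j))^2\le2v^{-4}e^{\beta U(x)+D+1+2\beta}\mathcal E(f).$$

On $A_0$ we have $p^\beta\le e^{\beta-\beta U(x)}$. Multiplying by $m(A_0)e^{\beta-\beta U(x)}$ and summing over cells gives $t_{\rm rel}(\beta)\le2v^{-4}e^{D+1+3\beta}$.

*Lower bound in (10).* Since $t_{\rm rel}\ge1$, we may assume $D>\beta(1+\ln M)+1$. Choose $x$ with

$$L:=G_\beta(x,\theta^*)\ge\beta U(x)+D-1,$$

and let $A=\{z:G_\beta(x,z)<L\}$. This set is open. By Lemma 2, it contains $B(x,1/Q)$. Lemma 2 also gives $G_\beta(z,\theta^*)<L$ for $z\in B(\theta^*,1/Q)$, so that ball is disjoint from $A$.

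For $a\in A$ and $b\notin A$ we have $H_\beta(a,b)\ge L$. Take $f=1_A$ in (5). The denominator is at most $e^{-L}$. By (6), the numerator is at least $\frac12Q^{-2d-1}e^{-\beta(U(x)+1)}$. This proves (10). ∎

In the next two proofs $C$ may increase from line to line.

**Proof of Theorem 2:** Let $z\in[a,b]$, let $u$ be the unit direction of the segment, and put $\xi=|z-a||z-b|$. Obtain $[a',b']$ by shrinking $[a,b]$ toward $z$ by a factor $\zeta\in(0,1]$.

By Assumption 2a), the second derivative of $-\ln p_r$ along $[a',b']$ is at least $u^{\mathsf T}I_r(z)u-CN\zeta|a-b|$. Apply Lemma 1 with the positive part of this number, and then Assumption 2b) with $t=-\zeta^2\xi$. Since $\zeta^2\xi\le C\zeta|a-b|$, we obtain

$$-\ln q(a,b)\ge U(z)-\ln M+\zeta^2\xi\,\big(u^{\mathsf T}I(z)u-CN\zeta|a-b|\big). \tag{16}$$

For a small fixed $\zeta$, Assumption 2c) makes the last term at least $c'N\xi$, with $c'>0$. The bound on $\nabla^2U$ gives $\max\{U(a),U(b)\}\ge U(z)-CN\xi/2$. Hence (8) holds whenever $\beta-1\le2c'/C$. Theorem 1 completes the proof. ∎

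**Proof of Theorem 3:** Write $I_u=u^{\mathsf T}I(\sigma)u$. Louis's identity gives

$$-u^{\mathsf T}\nabla^2U(\sigma)u\le(\rho-1)I_u,$$

with equality when $u$ is an eigenvector of the EM Jacobian for $\rho$. We also use the identity

$$1-\tfrac12(\beta-1)(\rho-1)=\tfrac12\beta(\rho+1)(T-T_*). \tag{17}$$

*Part i).* The gradient of $u^{\mathsf T}I(\theta)u$ is

$$E_\theta\nabla(u^{\mathsf T}I_ru)+\operatorname{Cov}_\theta(u^{\mathsf T}I_ru,\nabla\ln p_r).$$

This is $O(N)$, by Assumptions 2a) and 2b) and because $\Sigma=I-\nabla^2U=O(N)$.

Let $a,b$ lie within distance $\delta$ of $\sigma$, and define $z,u,\xi$ as in the preceding proof. Then (16) with $\zeta=1$ and the bound on the third derivatives of $U$ give

$$-\ln q(a,b)\ge U(z)-\ln M+\xi(I_u-CN\delta),$$

$$\max\{U(a),U(b)\}\ge U(z)-\tfrac12\xi\big((\rho-1)I_u+CN\delta\big).$$

By (17),

$$H_\beta(a,b)\ge\beta U(z)-\ln M+\beta\xi\big((T-T_*)I_u-CN\delta\big).$$

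The last term is nonnegative if $\delta\le c_1(T-T_*)$.

*Part ii).* Let $R(\theta)=E_\sigma\ln p_r(\theta)$, which is the EM objective at $\sigma$ up to a constant. Since $q(a,b)=p(\sigma)E_\sigma[p_r(a)p_r(b)/p_r(\sigma)]$, Jensen's inequality gives

$$-\ln q(a,b)\le U(\sigma)+R(\sigma)-R(a)-R(b). \tag{18}$$

Each $\ln p_r$ is concave and has a nonnegative maximum, so $\ln p_r(\sigma)\ge-C|\nabla\ln p_r(\sigma)|$. Under $P_\sigma$ this gradient has mean $-\nabla U(\sigma)=0$ and covariance $O(N)$. Hence $R(\sigma)\ge-C\sqrt N$.

Let $u$ be a unit eigenvector for $\rho$, and take $a=\sigma-tu$ and $b=\sigma+tu$. Taylor's formula gives

$$-\ln q(a,b)\le U(\sigma)+I_ut^2+CNt^3+C\sqrt N,$$

$$\max\{U(a),U(b)\}\le U(\sigma)-\tfrac12(\rho-1)I_ut^2+CNt^3.$$

Put $\epsilon=T_*-T$ and $S(t)=\epsilon I_ut^2-CNt^3$. Using $(\rho-1)/2\ge\epsilon$ and (17), we get

$$\max\{U(a),U(b)\}\le U(\sigma)-S(t),\qquad H_\beta(a,b)\le\beta(U(\sigma)-S(t))+C\sqrt N. \tag{19}$$

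Choose $t=c_2\epsilon$ with $c_2$ a small constant. Then $S>0$ on $(0,t]$ and $S(t)\ge2c_1N\epsilon^3$, after decreasing $c_1$ if necessary.

By the Morse lemma, $\nabla^2U(\sigma)$ has exactly one negative eigenvalue, since otherwise $\{U<U(\sigma)\}$ would be locally connected or empty near $\sigma$. The two half-segments from $\sigma$ therefore enter the two different local components. They stay below the level $U(\sigma)$ because $S>0$. After changing the sign of $u$ if needed, $a\in W_1$ and $b\in W_2$.

Let $\eta'=\min\{\eta,c_1N\epsilon^3\}$ and $\ell=U(\sigma)-\eta'$, so that $U(a),U(b)<\ell$. We claim that every $x$ satisfies

$$G_\beta(x,\theta^*)-\beta U(x)\le\beta(\Delta-\eta'+\ln M)+C\sqrt N. \tag{20}$$

If $h(x,\theta^*)-U(x)\le\Delta-\eta'$, this follows from Lemma 2. Otherwise dominance gives $x\in W_1$, so $h(x,\theta^*)=U(\sigma)$ and

$$U(\sigma)-\Delta\le U(x)<U(\sigma)-\Delta+\eta'\le\ell.$$

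By the connectedness condition, $h(x,a)\le\ell$ and $h(b,\theta^*)\le\ell$. Go from $x$ to $a$ by Lemma 2, jump to $b$, and go on to $\theta^*$ by Lemma 2. By (19),

$$G_\beta(x,\theta^*)\le\beta(\ell+\ln M)+C\sqrt N,$$

which gives (20). Now (12) follows from (10). ∎

**Proof of Corollary 1:** Assumption 2a) gives $p_r\ge e^{-O(N)}$. The one-step route from $x$ to $\theta^*$ then shows that $D(\beta)=O(N)$, uniformly in $\beta$. The functions $D/N$ are monotone and uniformly bounded, so Helly's theorem and (10) provide the subsequence.

By Theorem 1, $g$ is nonincreasing, $Tg(T)$ is nondecreasing, and $g(1)=\delta$. These two monotonicity properties force continuity. The function $Tg(T)$ tends to zero with $T$, because $g$ is bounded. It equals $\delta$ on $[T_0,1]$ by Theorem 2. Take $T_c=\min\{T:Tg(T)=\delta\}$. The last assertion follows from (12). ∎

**Proof of Theorem 4:** Put $V=U-U(x)$, and let $\|\cdot\|_\kappa$ be the norm of $L^\kappa(m)$. For $f\ge0$ and $\beta\ge\gamma$, Jensen's inequality and the invariance of $e^{-\beta V}m$ give

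$$\|e^{-\gamma V}K_\beta f\|_{\beta/\gamma}\le\|e^{-\gamma V}f\|_{\beta/\gamma}.$$

Since $m$ is a probability measure, its norms increase with the exponent. Alternating these two facts shows that, when $\gamma\le\beta_i\le\dots\le\beta_j$,

$$\|e^{-\gamma V}K_{\beta_i}\cdots K_{\beta_j}f\|_1\le\|e^{-\gamma V}f\|_{\beta_j/\gamma}\le\|e^{-\gamma V}f\|_\infty. \tag{21}$$

The same holds with $1$ in place of $\gamma$.

Let $f_j(a)=1_W(a)K_{\beta_j}(a,W^c)$. The acceptance probability (3) decreases with $\beta$. Hence $e^{-V}f_j\le e^{-\Gamma_1}$ for all $j$, and $e^{-\gamma V}f_j\le e^{-\Gamma_\gamma}$ for $k<j\le n$.

By (6), the initial density is at most $Me^{-V}$. Applying (21) with $1$ in place of $\gamma$, we see that each of the first $k$ steps moves from $W$ to $W^c$ with probability at most $Me^{-\Gamma_1}$.

Let $f(a)$ be the probability of such a move during steps $k+1,\dots,n$, given the state $a$ at time $k$. A union bound and (21) give $\|e^{-\gamma V}f\|_1\le ne^{-\Gamma_\gamma}$. Since $f^\gamma\le f$,

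$$\|e^{-V}f\|_\gamma\le(ne^{-\Gamma_\gamma})^{1/\gamma}.$$

The first $k$ inverse temperatures are below $\gamma$. So (21), again with $1$ in place of $\gamma$, bounds the probability of a late exit by

$$M\|e^{-V}K_{\beta_1}\cdots K_{\beta_k}f\|_1\le M\|e^{-V}f\|_\gamma.$$

This proves (13). Every segment from $W$ to $W^c$ meets $\{U\ge\ell\}$. Thus (8) gives $\Gamma_\gamma\ge\gamma(\ell-U(x))-\ln M$, and likewise for $\Gamma_1$. This proves (14). ∎

**Proof of Corollary 2:** We have $p\ge e^{-Q^2}$. After one Gibbs step from any point, the density relative to the posterior is therefore at most $Me^{Q^2}$. By (6), the target set has posterior mass at least $1/M$. After $\lceil t_{\rm rel}(1)(Q^2+\ln(2M^2))\rceil$ further steps, the chain is in that set with probability at least $1/(2M)$. Repeating this and applying Theorem 1 gives the upper bound.

For the lower bounds take $\ell=U(x)+\Delta$. All points of $W$ have the same value $\ell$ of $h(\cdot,\theta^*)$, so $x$ minimizes $U$ on $W$. Hence $W$ misses the target set and $\tau^*\ge\tau$. Apply (14), first with $\gamma=1$ and $k=0$, and then with $\gamma=1/T_0$. ∎

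**Proof of Proposition 1:** Let $\Theta_\infty$ be the full parameter space, and put $L=1+N+\sum y_k$. The function $g_r=w_rp_r$ is a constant multiple of

$$\prod_{i,j}\pi_{ij}^{k_{ij}}\prod_i\lambda_i^{l_i}e^{-c_i\lambda_i}.$$

Here the $\pi_{ij}$ are the initial and transition probabilities. The numbers $k_{ij},l_i,c_i$ are nonnegative and $O(L)$, and $c_i\ge b>0$, where $b$ is the smallest prior rate.

Choose $B=O(L)$ with $B\ge2l_i/b$ for all $r$ and $i$. Let $\chi$ be the identity on $[0,B]$, with $\chi'(\lambda)=e^{-b(\lambda-B)/2}$ beyond $B$. Then $\chi\le B+2/b$. Define $\Psi$ by

$$\pi_{ij}\mapsto(1-1/L)\pi_{ij}+1/(sL),\qquad\lambda_i\mapsto\chi(\lambda_i)+1/L.$$

It maps $\Theta_\infty$ continuously and injectively into the convex subset $\Theta$ on which $\pi_{ij}\ge1/(sL)$ and $1/L\le\lambda_i\le B+2/b+1$. The model restricted to $\Theta$ satisfies Assumption 1 with $Q=O(L^2)$.

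Beyond $B$, the logarithmic derivative of $\lambda^{l_i}e^{-c_i\lambda}$ is at most $-b/2$. So this factor is at most $e\chi'(\lambda)$ times its value at $\chi(\lambda)$. The shifts of size $1/L$ cost a bounded factor. Thus

$$g_r(\theta)\le C\,g_r(\Psi\theta)\,|\det\nabla\Psi(\theta)|\le C\,g_r(\Psi\theta). \tag{22}$$

The Gibbs chains on $\theta$ and on $r$ have the same spectral gap, as they are the two products of a conditional expectation operator and its adjoint [16]. For the chain on $r$, the variance and the Dirichlet form are

$$\min_c\int\sum_rg_r(\theta)(f_r-c)^2d\theta\quad\text{and}\quad\int\min_c\sum_rg_r(\theta)(f_r-c)^2d\theta.$$

By (22) and a change of variables, restricting to $\Theta$ changes each by a factor of at most $C$. The two relaxation times are therefore comparable.

By (22), $\Psi$ raises $U$ by at most $\ln C$. By log-concavity of each $g_r$, we also have $U\le U(\theta)+\ln C$ on the segment $[\theta,\Psi\theta]$. So any path in $\Theta_\infty$ can be mapped into $\Theta$, and any point can be joined to its image, at bounded cost. By the second form of (2), the two depths differ by $O(1)$. Apply Theorem 1 on $\Theta$. ∎

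**Proof of Proposition 2:** Under $P_\theta$, the hidden path is an inhomogeneous Markov chain. Its transition probabilities have the form $\pi_{ij}b_j/\sum_l\pi_{il}b_l$, where the $b_j$ do not depend on $i$. They are at least $\varepsilon b_j/\sum_lb_l$. The chain therefore forgets its state at rate $1-\varepsilon$.

The first three derivatives of $\ln p$ are sums of joint cumulants, of order at most three, of derivatives of the $\phi_k$. A third-order cumulant with indices $i\le j\le k$ is

$$O\big(B_iB_jB_k(1-\varepsilon)^{(k-i)/2}\big),$$

and the lower orders are bounded in the same way. The sums are $O(\sum B_k^3)$, which proves a).

The $k$th increment of the Doob martingale of $u^{\mathsf T}I_r(\theta)u$ is $O(\sum_{j\ge k}(1-\varepsilon)^{j-k}B_j)$. The squares of these bounds sum to $O(N)$. The Azuma–Hoeffding bound on the moment generating function gives b).

For the Poisson model, $B_k=O(1+y_k)$. The matrix $I_r$ dominates a constant multiple of the diagonal form whose entries are the transition counts and the sums $\sum_{k:r_k=i}y_k$. By Hölder's and Markov's inequalities, a positive fraction of the indices satisfy $1\le y_k\le C'$ and $y_{k+1}\le C'$, for some constant $C'$. At each such index, every value of $(r_k,r_{k+1})$ has $P_\theta$-probability bounded below, as one sees by conditioning on all the other states. Every diagonal entry therefore has mean at least a constant times $N$, which proves c). ∎

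**Proof of Proposition 3:** Put

$$L=\min_{0\le t\le B}\,[U(0)+Nt^2+(\beta-1)U(t)].$$

Any route from $-\theta^*$ to $\theta^*$ has a step from some $-a\le0$ to some $b\ge0$. Lemma 1 with $z=0$ and $\kappa_r=N$ gives $-\ln q(-a,b)\ge U(0)+Nab-\ln M$. Taking $t=\min\{a,b\}$ shows that $H_\beta(-a,b)\ge L-\ln M$. Hence $D(\beta)\ge L-\beta U(\theta^*)-\ln M$.

Conversely, $L$ is attained at some $t\in[0,\theta^*]$, and then $\beta U(t)\le L$. Apply (18) at $\sigma=0$. Here $R(\pm t)=R(0)-Nt^2/2$. Since $\max\ln p_r\ge0$, we have $\ln p_r(0)\ge-(\sum r_ky_k)^2/(2N)$, so $R(0)\ge-\rho/2$, which is bounded below. Thus $H_\beta(-t,t)\le L+O(1)$.

From $x<0$, go to $-t$ by Lemma 2, jump to $t$, and go on to $\theta^*$ by Lemma 2. This gives

$$G_\beta(x,\theta^*)\le\max\{\beta U(x),L\}+O(\beta\ln N).$$

For $x\ge0$ we have $h(x,\theta^*)=U(x)$, and Lemma 2 applies directly. Therefore $D(\beta)=L-\beta U(\theta^*)+O(\beta\ln N)$. Substituting the formula for $U$ and using (10) gives (15). ∎
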